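\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\eps}{\varepsilon}

\title{The Exact Price of Safety against Heavy-Tailed Risk\\ in Stochastic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much worst-case expected regret a $K$-armed bandit policy must pay for an exponentially decaying regret tail. Let $V_m(T)$ be the minimax expected regret with $m$ arms, horizon $T$ and $\sigma$-subGaussian noise. Among policies whose regret exceeds $x$ with probability $O(\exp(-\beta x/(\sigma\sqrt{KT})))$, the smallest worst-case expected regret is
\[
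\max_{1\le m\le K}\Big\{V_m(T)+(K-m)\frac{\beta\sigma}{2}\sqrt{T/K}\Big\},
\]
up to an arbitrarily small multiple of $\sigma\sqrt{KT}$. This holds for every $\beta>0$, uniformly in $K$. Earlier results gave this trade-off only up to constant factors. The optimum is approached by a wrapper that can be placed around arbitrary policies, and a formula of the same form holds when $T$ is unknown. For Gaussian noise, we show that safety is free up to an absolute rate $\beta_0>0$: a policy can be minimax within any factor $1+\eps$ and still have tail rate $\beta_0$.
\end{abstract}

\section{Introduction}

In the stochastic multi-armed bandit (MAB) problem, a decision maker allocates $T$ trials among $K$ arms with unknown mean rewards. Policies are usually ranked by expected regret. However, a clinical trial or a pricing experiment is run only once, so the chance of a very bad run matters as well. For policies optimized on each fixed instance, this chance decays only polynomially \citep{FG21}.

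\citet{SZZ22} showed that good worst-case performance is compatible with a light tail. Their main result (Theorem 5 there) is a policy with expected regret $O(\sqrt{KT\ln T})$ whose regret exceeds $x$ with probability $\exp(-\Omega(x/\sqrt{KT}))$. The factor $\ln T$ was reduced to $\ln K$ by \citet{SZZ23} and removed by \citet{LO26}.

The orders are therefore settled, but they do not tell us whether safety costs anything. A safe policy might need several times the minimax regret, or no more than the minimax regret itself. In their conclusion, \citet{SZZ22} ask about this constant. We answer the following question. \textbf{\emph{For a prescribed exponential rate of the regret tail, what is the smallest possible worst-case expected regret, including its leading constant?}}

\subsection{Our Contributions}

\begin{enumerate}
\item We find the frontier between worst-case expected regret and tail rate, with matching upper and lower bounds (Theorems \ref{thm:upper} and \ref{thm:lower}). Tail rate $\beta$ imposes a toll of $\frac{\beta\sigma}{2}\sqrt{T/K}$ on every clearly inferior arm. The remaining $m$ arms cost their ordinary minimax regret $V_m(T)$, and the worst instance chooses $m$. Both bounds are non-asymptotic and uniform in $K$.

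\item We give a wrapper that makes arbitrary base policies safe. Its tail bound assumes nothing about them, and its expected regret is essentially theirs plus the tolls. In particular, an exponential tail of the optimal order is compatible with expected regret $(1+\eps)V_K(T)$ for every $\eps>0$.

\item For Gaussian noise, we show that the frontier is flat up to an absolute rate $\beta_0>0$ (Theorem \ref{thm:free}). Thus the tail rate need not shrink as $\eps\to0$. The proof shows that each additional arm raises the minimax regret by $\Omega(\sigma\sqrt{T/K})$ when $T$ is large.

\item We find the frontier for policies that do not know $T$ (Theorem \ref{thm:any}).
\end{enumerate}

No closed form is known for $V_m(T)$. Any exact answer must involve these numbers, since the question reduces to computing $V_K(T)$ as $\beta\to0$. Our results show that they are the only unknowns.

\subsection{Related Work}

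The closest result is Theorem 1 of \citet{LO26}. For means in $[0,1]$, it shows that the upper confidence bound (UCB) policy with bonus $c/n$ has regret at most $\sigma^2T\ln(4/\delta)/c+\frac32cK+K$ with probability $1-\delta$, for all $\delta$. This confirms a conjecture of \citet[Section 17.1]{LS20}, whose Theorem 17.1 gives a lower bound of the same order. We make a quantitative comparison in Section \ref{sec:lower}. For bounded adversarial rewards, \citet{Neu15} gave a bound valid for all $\delta$ with an extra factor $\sqrt{\ln K}$.

Regret tails on fixed instances are studied by \citet{AMS09}, \citet{FG21} and \citet{PA26}. \citet{GSA26} obtain an exact exponent for two Gaussian arms under a slowly growing instance-wise regret budget. Our budget is a worst-case one of order $\sqrt{KT}$, where the cost of safety and the cost of learning have the same size.

Without a tail constraint, the minimax order $\sqrt{KT}$ is due to \citet{ACFS02} and \citet{AB09}. The study of the two-armed constant goes back to \citet{Vog60}. For Gaussian noise, \citet{KNS17} report the numerical value $V_2(T)\approx0.637\sigma\sqrt T$, which we use only for illustration.

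Several of our tools are borrowed. The $1/n$ bonus is from \citet{SZZ22}, and our Lemma \ref{lem:ucb} is a version of the theorem of \citet{LO26}. Our audit is a one-sided sequential test in the manner of \citet{Wald47}. Switching to a robust policy after a failed check appears in \citet{BS12}, and tracking a reward budget appears in \citet{WSLS16}. Our change of measure follows \citet{FG21} and \citet{SZZ22}. Randomly shifted geometric grids are standard in online algorithms \citep{KRT96}.

\subsection{Organization and Notation}

Section \ref{sec:setup} gives the model. Section \ref{sec:two} explains the answer for two arms, Section \ref{sec:general} treats general $K$, and Section \ref{sec:conclusion} concludes. Complete proofs are in the appendix. We write $a\vee b$ for the maximum, $a\wedge b$ for the minimum, $a_+=a\vee0$ and $[n]=\{1,\dots,n\}$.

\section{The Setup}\label{sec:setup}

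Fix a known $\sigma>0$ and a family $\mathcal N$ of mean-zero noise laws that satisfy $\E e^{u\xi}\le e^{u^2\sigma^2/2}$ for all real $u$. We assume that $\mathcal N$ contains $N(0,\sigma^2)$. The main examples are the family of all $\sigma$-subGaussian laws and the Gaussian law alone.

Each pull of arm $k$ returns $\theta_k$ plus independent noise from a law in $\mathcal N$, which may depend on $k$. Let $\theta_*=\max_k\theta_k$ and $\Delta_k=\theta_*-\theta_k$. Following \citet{SZZ22}, we allow any $\theta\in\mathbb R^K$ with all $\Delta_k\le1$, and we call this class of instances $\mathcal E_K$.

A policy chooses the arm $a_t$ from past observations and may randomize. A \emph{fixed-time} policy is told $T$, and an \emph{any-time} policy is not. The pseudo regret is $R(T)=\sum_{t\le T}\Delta_{a_t}$, which is nondecreasing in $T$.

\subsection{Minimax Regret, Tail Rate, Frontier}

\noindent\textbf{1. Minimax regret.} For an $m$-armed policy $\pi$, let $B^\pi(T)=\sup_{\mathcal E_m}\E R(T)$. Let $V_m(T)=\inf_\pi B^\pi(T)$, so that $V_1(T)=0$.

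\smallskip
\noindent\textbf{2. Tail rate.} For a $K$-armed policy, let $p^\pi(T,x)=\sup_{\mathcal E_K}\P(R(T)\ge x)$. We call $\pi$ \emph{$\beta$-safe} if there is $L<\infty$ such that, for all $T$ and $x>0$,
\begin{equation}\label{eq:safe}
p^\pi(T,x)\le\exp\Big(L-\frac{\beta x}{\sigma\sqrt{KT}}\Big).
\end{equation}

\noindent\textbf{3. Frontier.} Define the toll $c_T$ and the frontier $F_K$ by
\[
c_T=\frac{\beta\sigma}{2}\sqrt{\frac TK},\qquad F_K(T,\beta)=\max_{1\le m\le K}\{V_m(T)+(K-m)c_T\}.
\]

The following standard estimates fix the scale.

\begin{lemma}\label{lem:V}
$V_m(T)$ is nondecreasing in $m$, and $V_m(T)\le\sigma\sqrt{8(m-1)T}+m-1$. If $m\ge2$ and $T\ge m\sigma^2$, then $V_m(T)\ge\sigma\sqrt{mT}/8$.
\end{lemma}

The frontier is the same for the empirical regret $\hat R(T)$, which is $T\theta_*$ minus the total reward. Indeed, $R(T)-\hat R(T)$ is centered and $\sigma\sqrt T$-subGaussian. For $\eta\in(0,1)$ we therefore have
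\[
\P(\hat R(T)\ge x)\le\P(R(T)\ge(1-\eta)x)+e^{-\eta^2x^2/(2\sigma^2T)},
\]
and likewise with $R$ and $\hat R$ exchanged. So rate $\beta$ for one regret gives every smaller rate for the other, with a larger $L$. Moreover, $F_K(T,\beta)/(\sigma\sqrt{KT})$ is $\frac12$-Lipschitz in $\beta$.

\section{The Basic Case: Two Arms}\label{sec:two}

With two arms, the cost of learning and the cost of safety do not add. Only the larger one is paid.

\begin{theorem}\label{thm:two}
Let $K=2$ and $\beta>0$.
\begin{enumerate}
\item Every $\beta$-safe policy has $B^\pi(T)\ge\max\{V_2(T),\,\beta\sigma\sqrt{T/8}\}-o(\sqrt T)$.
\item For every $\eps>0$, some $\beta$-safe fixed-time policy has $B^\pi(T)\le\max\{V_2(T),\,\beta\sigma\sqrt{T/8}\}+\eps\sigma\sqrt T$ for all large $T$.
\end{enumerate}
\end{theorem}

To see where the toll comes from, suppose that a policy samples an arm with gap $\Delta\gg\sigma/\sqrt T$ about $n$ times. If that arm were instead better by $\Delta$, it would produce similar samples with probability about $\exp(-2n\Delta^2/\sigma^2)$. The regret would then be about $\Delta T$. Comparing with \eqref{eq:safe} gives $n\Delta\ge c_T$ to leading order, whatever the value of $\Delta$.

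The minimax regret, in contrast, is incurred at gaps of order $\sigma/\sqrt T$. A two-armed instance has only one gap, so a policy that recognizes its scale pays only one of the two costs. For Gaussian noise, the numerical value of $V_2$ indicates that a tail of about $\exp(-1.27x/(\sigma\sqrt T))$ is free, and that any faster rate has a cost.

\section{The General Case: Many Arms}\label{sec:general}

With more arms, an instance can have gaps on both scales. We first construct a policy that charges each arm only once. We then show that nothing better is possible, identify a range where safety is free, and remove the knowledge of $T$.

\subsection{Auditing Attains the Frontier}

\begin{theorem}\label{thm:upper}
For every $\beta>0$ there is a constant $C$, depending only on $\beta$, with the following property. For all $\eps\in(0,1)$, $K\ge2$ and $T\ge C\eps^{-6}K(1+\sigma^{-2})$, some policy $\pi$ satisfies both statements below.
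\begin{enumerate}
\item $B^\pi(T)\le F_K(T,\beta)+\eps\sigma\sqrt{KT}$.
\item For all $x>0$, $\displaystyle p^\pi(T,x)\le\exp\Big(C\eps^{-3}-\frac{\beta x}{\sigma\sqrt{KT}}\Big)$.
\end{enumerate}
\end{theorem}

We describe the policy in units where $\sigma=1$. It is designed for all horizons in a window $[T_0,T_1]$, where $T_1=HT_0$ and $T_0,H$ are positive integers. Theorem \ref{thm:upper} uses $T_0=T$ and $H=1$. Given a large parameter $Q$, of order $1/\eps$, put
\begin{equation}\label{eq:par}
\begin{gathered}
h=\sqrt{T_0/K},\qquad N=\lceil T_0/Q^2\rceil,\qquad g=Q^2/h,\qquad\gamma=Qg,\\
\tilde c_t=(1+1/Q)\,c_{t\vee T_0},\qquad n_0=\lfloor\tilde c_{T_0}/(\gamma+3g)\rfloor.
\end{gathered}
\end{equation}
Let $\UCB(c)$ be the policy that pulls each arm once and then pulls an arm maximizing its sample mean plus $c/n$, where $n$ is that arm's number of pulls.

\medskip
\noindent\textbf{Algorithm 1 (Audit wrapper).} The input is an $m$-armed \emph{base policy} $\pi^m$ for each $m\in[K]$.
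\begin{enumerate}
\item \emph{Pilot.} Run $\UCB(\sqrt{N/K})$ for $N$ periods. Let $\bar r$ be the average reward and set $z=\bar r+\gamma$. Give each arm a \emph{debt} $d_k=0$. From now on, to \emph{audit} arm $k$ means to pull it, observe a reward $r$, and add $z-r$ to $d_k$.
\item \emph{Screening.} Audit each arm $k$ until $d_k>\tilde c_{T_0}$ or until it has been audited $n_0$ times. Let $S=\{k:d_k\le\tilde c_{T_0}\}$.
\item \emph{Main phase.} In period $t$, audit an arm with $d_k\le\tilde c_t$ if there is one. Otherwise, let $\pi^{|S|}$ make its next pull among the arms of $S$. The base policy sees only its own pulls.
\item \emph{Alarm.} Switch permanently to a fresh copy of $\UCB(2c_{T_1})$, the \emph{fallback}, as soon as one of the following occurs: $S$ is empty; the total number of audits reaches $N$; or the sum of $\bar r-r$ over the base pulls exceeds $\gamma T_1$.
\end{enumerate}

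\noindent\textbf{Proof Idea.} Normally $z\approx\theta_*+\gamma$, so arm $k$ is audited about $c_T/(\Delta_k+\gamma)$ times. An arm outside $S$ then costs at most about $c_T$. An arm in $S$ has $\Delta_k=O(\gamma/Q)$, so its audits cost almost nothing. The base policy costs $V_{|S|}(T)$, and the alarm is rare. This gives the first statement.

For the tail, the alarm keeps the rewards from falling far below the level $z$. The remaining danger is that $z$ itself is too low, say $z=\theta_*-y$, which could cost $Ty$. In that case the debt of the optimal arm has drift $-y$. The base policy cannot start until this debt exceeds $c_T$, an event of probability at most $e^{-2c_Ty}$. Setting $x=Ty$ gives exactly the rate $\beta$.

\subsection{Every Safe Policy Pays the Toll}\label{sec:lower}

The lower bound needs the tail constraint at only one threshold.

\begin{theorem}\label{thm:lower}
For every $\beta>0$ there is a constant $C$, depending only on $\beta$, with the following property. Let $\eps\in(0,1)$, $L\ge0$, $K\ge2$ and $T\ge C\eps^{-6}K(1+\sigma^{-2}+\sigma^2\ln^2T)$. If a policy $\pi$ satisfies \eqref{eq:safe} at horizon $T$ for some $x\in[C\eps^{-3}(1+L)\sigma\sqrt{KT},\,T/4]$, then
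\[
B^\pi(T)\ge F_K(T,\beta)-\eps\sigma\sqrt{KT}.
\]
\end{theorem}

\noindent\textbf{Proof Idea.} We turn a safe $K$-armed policy into an $m$-armed policy. After estimating $\theta_*$, we present the policy with the $m$ real arms and $K-m$ simulated arms of gap about $x/T$. Safety forces it to spend $c_T$ on each simulated arm. Those losses are not real, so the $m$-armed policy has regret at most about $B^\pi(T)-(K-m)c_T$. This cannot be below $V_m(T)$.

\medskip
\noindent\textbf{Remarks.}
\begin{enumerate}
\item \emph{Comparison.} At tail rate $\beta$, the bound of \citet{LO26} integrates to expected regret $(\frac32\beta+\frac{1+\ln4}{\beta})\sigma\sqrt{KT}+K$. This coefficient is never below $3.78$. By Lemma \ref{lem:V}, the coefficient of $F_K$ is at most $\sqrt8$ for $\beta\le\sqrt8$ and at most $\beta/2+4/\beta$ otherwise. It is thus strictly smaller for every $\beta$, and Theorem \ref{thm:lower} shows that $F_K$ cannot be improved. In exchange, our prefactor $L$ grows as $\eps\to0$, while theirs is explicit.

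\item \emph{Nearly minimax policies can be safe.} Lemma \ref{lem:V} gives $F_K(T,\beta)\le(1+4\beta)V_K(T)$ for $T\ge K\sigma^2$. For every noise family, regret $(1+\eps)V_K(T)$ is therefore compatible with tail rate $\eps/8$ when $T$ is large.

\item \emph{Intermediate values of $m$ matter.} One might guess from Theorem \ref{thm:two} that the answer is $\max\{V_K(T),(K-1)c_T\}$. This is false. Fix $\beta>8$ and let $K$ and $T/K$ tend to infinity. By Lemma \ref{lem:V}, the guess equals $(K-1)c_T$. The same lemma, with $m\approx K/(8\beta)^2$ for the lower bound, gives
\[
\frac1{128\beta}-o(1)\le\frac{F_K(T,\beta)-(K-1)c_T}{\sigma\sqrt{KT}}\le\frac4\beta+o(1).
\]
\end{enumerate}

\subsection{A Constant Tail Rate Is Free}

The frontier equals $V_K(T)$ exactly when $c_T\le\min_{m<K}\frac{V_K(T)-V_m(T)}{K-m}$. Estimates of $V_m(T)$ up to constant factors do not bound this minimum from below. We bound it by comparing the $m$-armed and $K$-armed problems directly.

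\begin{theorem}\label{thm:free}
Let $\mathcal N=\{N(0,\sigma^2)\}$. There are absolute constants $\beta_0>0$ and $C$ such that the following hold for all $K\ge2$.
\begin{enumerate}
\item If $T\ge CK(\sigma^2+\sigma^{-2})$, then $F_K(T,\beta_0)\le V_K(T)+150K\sigma^2$.
\item If $\eps\in(0,1)$ and $T\ge C\eps^{-6}K(\sigma^2+\sigma^{-2})$, then some policy satisfies, for all $x>0$,
\[
B^\pi(T)\le(1+\eps)V_K(T),\qquad p^\pi(T,x)\le\exp\Big(C\eps^{-3}-\frac{\beta_0x}{\sigma\sqrt{KT}}\Big).
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof Idea.} We run a nearly minimax $K$-armed policy on $m$ real arms and on $K-m$ copies of randomly chosen real arms, with the rewards of the copies slightly lowered. If many real arms are nearly optimal, the policy must sample the copies often, and the artificial part of their regret is saved. If few are, Algorithm 1 has much less than the minimax regret. A suitable mixture of the two policies saves on every instance.

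We have not optimized $\beta_0$. By Lemma \ref{lem:V} and Theorem \ref{thm:lower}, no rate above $8$ is free.

\subsection{From Known to Unknown Horizon}

Let $u_m=\inf_\pi\limsup_{T\to\infty}B^\pi(T)/(\sigma\sqrt T)$, where the infimum is over any-time $m$-armed policies.

\begin{theorem}\label{thm:any}
For every $K\ge2$ and $\beta>0$,
\[
\inf_{\pi\ \text{any-time and }\beta\text{-safe}}\ \limsup_{T\to\infty}\frac{B^\pi(T)}{\sigma\sqrt T}=\max_{1\le m\le K}\Big\{u_m+(K-m)\frac{\beta}{2\sqrt K}\Big\}.
\]
\end{theorem}

The set of nearly optimal arms shrinks with time, so the screening has to be repeated. Ordinary doubling would lose a constant factor. We instead restart on a sparse geometric grid with a random shift, so that any given horizon is unlikely to fall just after a restart. The same device is used in the lower bound.

\section{Conclusion}\label{sec:conclusion}

Minimizing worst-case expected regret under an exponential tail constraint reduces, to leading order, to the unconstrained minimax problems with at most $K$ arms. This holds whether or not the horizon is known.

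Several questions remain open. Our policy uses $\sigma$, and we have not optimized the prefactor $\exp(C\eps^{-3})$ or the required horizon. We prove the absolute free rate $\beta_0$ only for Gaussian noise and known $T$. Finally, if $V_m(T)$ is concave in $m$ to leading order, the largest free toll is simply the marginal cost $V_K(T)-V_{K-1}(T)$ of the last arm.

\appendix
\section*{Appendix}

We divide all rewards by $\sigma$. Thus $\sigma=1$ below, and gaps are at most $D$, the reciprocal of the original $\sigma$. Arm $1$ is optimal. Rewards are drawn in advance, and each subroutine has its own independent reward table and random seed. This does not change the law of any policy.

Whenever the parameters \eqref{eq:par} are in use, $C$ denotes a constant that depends only on $(\beta,H)$ and may change from line to line. We then assume
\begin{equation}\label{eq:standing}
Q\ge Q_0,\qquad h\ge Q^3(1+D),
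\end{equation}
where $Q_0=Q_0(\beta,H)$ is sufficiently large. Put $\lambda_t=\beta/\sqrt{Kt}=2c_t/t$. Note that $T_0=Kh^2$, and that $\beta h/2\le c_t\le Ch$ for $t\in[T_0,T_1]$.

\section{Preliminary Lemmas}

\begin{lemma}\label{lem:drift}
Let $(\xi_i)$ be an adapted sequence with $\E[e^{u\xi_i}\mid\mathcal F_{i-1}]\le e^{u^2/2}$ for all $u$. For $s>0$, let $W=\sup_{n\ge0}\sum_{i\le n}(\xi_i-s)$. Then $\P(W\ge w)\le e^{-2sw}$ for $w\ge0$. Consequently $\E W\le1/(2s)$, and $\E e^{\lambda W}\le(1-\lambda/(2s))^{-1}$ for $0\le\lambda<2s$. The last bound is at most $e^{\lambda/s}$ if $\lambda\le s$.
\end{lemma}

\begin{proof}
Apply Ville's maximal inequality to the nonnegative supermartingale $\exp(2s\sum_{i\le n}(\xi_i-s))$, and integrate the resulting tail bound.
\end{proof}

\begin{lemma}\label{lem:ucb}
On $m$ arms, $\UCB(c)$ satisfies, for every $n$ and $0\le\lambda\le c/n$,
\[
\E R(n)\le(m-1)(D+2c)+n/c,\qquad\ln\E e^{\lambda R(n)}\le\lambda\big[m(D+2c)+2n/c\big].
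\]
\end{lemma}

\begin{proof}
Let $\xi_{k,i}$ be the noise in the $i$th pull of arm $k$. Define $W_k$ from these noises as in Lemma \ref{lem:drift}, and let $Y=\sup_{j\ge1}j^{-1}(-c-\sum_{i\le j}\xi_{1,i})_+$. That lemma gives $\P(Y>y)\le e^{-2cy}$, and the index of arm $1$ is always at least $\theta_*-Y$.

Suppose that arm $k\ne1$ is pulled $j+1\ge2$ times. Comparing indices at its last pull gives $j\Delta_k\le c+W_k+j(s+Y)$. Hence
\[
R(n)\le(m-1)(D+c)+\sum_{k\ne1}W_k+n(s+Y),
\]
and the random variables on the right are independent. Taking $s=1/(2c)$ gives the first claim. For the second, take $s=\lambda\vee(1/c)$. Then $\ln\E e^{\lambda R(n)}\le\lambda[(m-1)(D+c+1/s)+ns+n/c]$, where $1/s\le c$ and $ns\le c+n/c$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:V}]
Monotonicity follows by duplicating an arm. The upper bound is Lemma \ref{lem:ucb} with $c=\sqrt{T/(2(m-1))}$.

The lower bound is the argument of \citet{ACFS02}. When all arms are $N(0,1)$, some arm has at most $T/m$ expected pulls. Raise its mean to $\Delta=\frac12\sqrt{m/T}\le D$. The relative entropy between the two histories is at most $1/8$. By Pinsker's inequality, that arm now has at most $T/m+T/4\le3T/4$ expected pulls, so the expected regret is at least $\Delta T/4$.
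\end{proof}

\begin{lemma}\label{lem:pilot}
Assume \eqref{eq:standing}, and run the pilot on at most $K$ arms with best mean $\theta_*$. Let $\Gamma=R(N)+N|\bar r-\theta_*|$. Then
\[
\E e^{Q\Gamma/(8Kh)}\le e^3,\qquad\E\Gamma\le24Kh/Q,\qquad\P(|\bar r-\theta_*|>w)\le e^{3-hw/(8Q)}.
\]
\end{lemma}

\begin{proof}
Let $X$ be the total noise in the pilot, so that $\Gamma\le2R(N)+|X|$. Put $\lambda=1/\sqrt{KN}$. Since $N\ge KD^2$, Lemma \ref{lem:ucb} gives $\E e^{\lambda R(N)}\le e^5$. Also $\E e^{\lambda|X|/2}\le2e^{1/8}\le e$. By Cauchy--Schwarz, $\E e^{\lambda\Gamma/4}\le e^3$. Since $Kh^2/Q^2\le N\le4Kh^2/Q^2$, the first claim follows. The other two follow from Jensen's and Markov's inequalities.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

Let $\rho_S(t)$ be the expected regret of $\pi^{|S|}$ after $t$ pulls on the instance formed by the arms of $S$.

\begin{proposition}\label{prop:wrap}
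Assume \eqref{eq:standing}, and run Algorithm 1 with any base policies on any instance in $\mathcal E_K$. There is an event $G$, on which $1\in S$, such that the following hold for every $t\in[T_0,T_1]$.
\begin{enumerate}
\item[(a)] $\ln\E e^{\lambda_tR(t)}\le CQ^3$.
\item[(b)] $\E R(t)\le\E\big[\big((1+C/Q)\rho_S(t)+(K-|S|)c_t\big)\mathbf 1_G\big]+CKh/Q$.
\item[(c)] If $\Delta_k\ge7Q^2/h$, then $\P(G\cap\{k\in S\})\le C/Q$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:standing},
\[
\frac{\tilde c_{T_0}}{\gamma+3g}-\frac{\tilde c_{T_0}}{\gamma+4g}\ge\frac{\beta h^2}{2Q^2(Q+3)(Q+4)}\ge1.
\]
Therefore
\begin{equation}\label{eq:n0}
n_0(\gamma+3g)\le\tilde c_{T_0}\le n_0(\gamma+4g),\qquad n_0g^2\ge\beta Q/4.
\end{equation}
Also $Kn_0\le\beta T_0/Q^3<N$ and $2N\le T_0$. So screening is not interrupted by the alarm, and it ends by period $T_0$.

Let $\xi_{k,i}$ be the noises in the audit table. Extend the runs of the base policy and the fallback to $t$ pulls each, whether or not those pulls are executed. Let $R^b(\cdot)$ and $R^f(\cdot)$ be their regrets relative to $\theta_*$, and let $\zeta_i$ be the noises of the base run. If $S$ is empty, set $R^b=0$ and $\zeta_i=0$. Define
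\[
W_k=\sup_{n\ge0}\sum_{i\le n}(\xi_{k,i}-g),\qquad W^{\pm}=\max_{0\le n\le t}\sum_{i\le n}(\pm\zeta_i-g).
\]
Lemma \ref{lem:drift} applies to each $W_k$. It also applies to $W^\pm$, conditionally on the pilot and the audit table.

Let $n_k\ge1$ be the number of audits of arm $k$ up to period $t$, and let $n_b$ be the number of base pulls. Before the last of these audits, the debt of arm $k$ is at most $\tilde c_t$. Hence
\begin{equation}\label{eq:debt}
(n_k-1)(z-\theta_k-g)\le\tilde c_t+W_k.
\end{equation}

\emph{Step 1: the tail.} Put $y=\theta_*-z$. By \eqref{eq:debt},
\[
n_k\Delta_k\le D+\tilde c_t+W_k+n_k(y_++g).
\]
The gap of the $i$th base pull, with reward $r_i$, equals $y+\gamma+(\bar r-r_i)+\zeta_i$. No alarm has occurred before the last base pull, so
\[
R^b(n_b)\le D+\gamma T_1+W^++n_b(y_++\gamma+g).
\]
We have $\sum_kn_k\le N$, $\sum_kn_k+n_b\le T_1$ and $y_+\le|\bar r-\theta_*|$. Adding the bounds gives
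\begin{equation}\label{eq:path}
R(t)\le\Gamma+n_by_++K(D+\tilde c_t)+3\gamma T_1+\sum_{k\ne1}W_k+W^++R^f(t).
\end{equation}

If $y>0$, let $Z=\sup_{n\ge0}\sum_{i\le n}(-\xi_{1,i}-y)$, which bounds the debt of arm $1$ at all times. Otherwise let $Z=0$. Suppose that $y>0$ and $n_b\ge1$, and let $\tau\in[n_b,t]$ be the period of the last base pull. In that period, the debt of arm $1$ exceeds $\tilde c_\tau\ge\tilde c_t\tau/t$. Thus $n_b\le tZ/\tilde c_t$. In all cases,
\[
\lambda_tn_by_+\le\frac{Q}{Q+1}\,2y_+Z.
\]
By Lemma \ref{lem:drift}, the exponential of the right side has mean at most $Q+1$ given the pilot.

We now exponentiate \eqref{eq:path} and integrate in the following order. First comes $R^f(t)$, which is independent of the other terms. Next comes $W^+$, given the pilot and the audit table. Then come $Z$ and the $W_k$ with $k\ne1$, which are independent given the pilot. Last comes $\Gamma$. Since $\lambda_t\le\min\{2c_{T_1}/t,\ g,\ Q/(8Kh)\}$, Lemmas \ref{lem:drift}--\ref{lem:pilot} give
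\[
\ln\E e^{\lambda_tR(t)}\le3+\ln(Q+1)+\lambda_t(CKh+3\gamma T_1+K/g)\le CQ^3.
\]
Here we used $\lambda_t\le\beta/(Kh)$ and $\gamma T_1=HQ^3Kh$. This proves (a).

\emph{Step 2: the good event.} Let $G=\{|\bar r-\theta_*|\le g,\ 1\in S\}$. Suppose that $|\bar r-\theta_*|\le g$ but $1\notin S$. Then $n(\gamma+g)-\sum_{i\le n}\xi_{1,i}>\tilde c_{T_0}$ for some $n\le n_0$. By \eqref{eq:n0}, this implies $\sum_{i\le n}(-\xi_{1,i}-g)>n_0g$. Lemmas \ref{lem:drift} and \ref{lem:pilot} therefore give
\[
\P(G^c)\le e^{3-Q/8}+e^{-\beta Q/2}.
\]
Part (a) implies $\E R(t)^2\le CQ^6(Kh)^2$. By Cauchy--Schwarz, $\E[R(t)\mathbf 1_{G^c}]\le CKh/Q$.

\emph{Step 3: the audits.} On $G$ we have $z-\theta_k-g\ge\Delta_k+\gamma-2g$. Thus \eqref{eq:debt} gives
\begin{equation}\label{eq:count}
n_k\le1+\frac{\tilde c_t+W_k}{\Delta_k+\gamma/2},\qquad n_k\Delta_k\le D+W_k+\tilde c_t\min\{1,2\Delta_k/\gamma\}.
\end{equation}
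If also $k\in S$, its debt after $n_0$ audits is at most $\tilde c_{T_0}$. So $n_0(\Delta_k+\gamma-2g)\le\tilde c_{T_0}+W_k$, and \eqref{eq:n0} yields
\begin{equation}\label{eq:near}
\Delta_k\le6g+W_k/n_0.
\end{equation}
When $\Delta_k\ge7g$, this forces $W_k\ge n_0g$, which has probability at most $e^{-\beta Q/2}$. This proves (c).

Since $n_0\gamma\ge\tilde c_{T_0}/2$, inequality \eqref{eq:near} also gives $2\tilde c_t\Delta_k/\gamma\le C(h/Q+W_k)$ for $k\in S$. Therefore, on $G$,
\[
\sum_kn_k\Delta_k\le(K-|S|)c_t+CKh/Q+C\sum_kW_k,
\]
where $\E W_k\le h/(2Q^2)$.

\emph{Step 4: the base policy and the fallback.} The set $S$ and the event $G$ are determined by the pilot and the audit table, and $1\in S$ on $G$. So the base pulls contribute at most
\[
\E[R^b(t)\mathbf 1_G]=\E[\rho_S(t)\mathbf 1_G]=:\bar\rho.
\]
By \eqref{eq:count}, $\E[\mathbf 1_G\sum_kn_k]\le CKh^2/Q^3\le CN/Q$. On $G$, every partial sum of $\bar r-r_i$ over the base pulls is at most $2gt+R^b(t)+W^-$. Applying Markov's inequality to each of these two alarm conditions gives
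\[
\P(G\cap\{\text{alarm by period }t\})\le\frac CQ+\frac{2gt+\bar\rho+1/(2g)}{\gamma T_1}\le\frac CQ+\frac{\bar\rho}{Q^3Kh}.
\]
The fallback run is independent of this event, and $\E R^f(t)\le CKh$ by Lemma \ref{lem:ucb}. It therefore contributes at most $C(Kh+\bar\rho)/Q$ on $G$. The pilot contributes at most $24Kh/Q$. Adding these to the bounds of Steps 2 and 3 proves (b).
\end{proof}

To prove Theorem \ref{thm:upper}, take $T_0=T$, $H=1$ and base policies with $B^{\pi^m}(T)\le V_m(T)+1$. Lemma \ref{lem:V} gives $V_m(T)\le4Kh$. So part (b) gives
\[
B^\pi(T)\le F_K(T,\beta)+C\sqrt{KT}/Q.
\]
Choose $Q=(C\vee Q_0)/\eps$. The assumption on $T$ ensures \eqref{eq:standing}. The tail bound follows from part (a) and Markov's inequality. \qed

\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:two}}

\begin{proposition}\label{prop:reduce}
Assume \eqref{eq:standing}, $h\ge QD^{-1}\ln T_0$ and $Q^3/h\le\Delta\le D/4$. For every $K$-armed policy $\pi$ and every $m\in[K]$, there is an $m$-armed policy $\pi'$ with the following property. If $t\in[T_0,T_1]$ and
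\begin{equation}\label{eq:hyp}
p^\pi(t,\Delta t)\le e^{-\ell},\qquad\text{where }\ell=(1-1/Q)\,2c_t\Delta,
\end{equation}
then $B^{\pi'}(t)+(K-m)c_t\le B^\pi(t)+CKh/Q$.
\end{proposition}

\begin{proof}
The policy $\pi'$ has three stages.
\begin{enumerate}
\item[(i)] Pull each arm $\lceil256D^{-2}\ln T_0\rceil$ times. Keep the $m'\le m$ arms whose sample means are within $D/4$ of the largest.
\item[(ii)] Run the pilot on the kept arms to obtain $\bar r$.
\item[(iii)] Run $\pi$ on the instance $\nu$ formed by the kept arms and $K-m'$ simulated arms with law $N(\bar r-\Delta,1)$. When $\pi$ asks for a kept arm, pull it. When it asks for a simulated arm, generate the reward internally. Spend that period on the next pull of a \emph{filler}, a separate copy of $\UCB(h/Q)$ on the $m$ real arms whose rewards are hidden from $\pi$.
\end{enumerate}
Since regret is nondecreasing, it suffices to bound the regret of stages (i) and (ii) together with $t$ full periods of stage (iii). Write $B=B^\pi(t)$.

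\emph{Step 1: the preliminary stages.} Stage (i) costs at most $KD+256KD^{-1}\ln T_0\le CKh/Q$. Let $G_1$ be the event that all its sample means have error at most $D/8$. Then $\P(G_1^c)\le2K/T_0^2$. On $G_1$, arm $1$ is kept and all kept arms have gap at most $D/2$. By Lemma \ref{lem:pilot}, stage (ii) then costs at most $24Kh/Q$ in expectation.

Define
\[
G_2=G_1\cap\{|\bar r-\theta_*|\le D/2\},\qquad G_3=G_1\cap\{|\bar r-\theta_*|\le\Delta/Q\}\subseteq G_2.
\]
By Lemma \ref{lem:pilot}, $\P(G_1\setminus G_2)\le e^{3-hD/(16Q)}$ and $\P(G_1\setminus G_3)\le e^{3-Q/8}$. The contribution of stages (ii) and (iii) on $G_2^c$ is at most
\[
(N+t)D\,\P(G_2^c)\le CD+CKh\cdot hD\,e^{-hD/(16Q)}\le CKh/Q.
\]
The last step uses $e^{-v}\le2/v^2$ and $hD\ge4Q^3$.

\emph{Step 2: accounting for stage (iii).} Condition on an outcome of stages (i) and (ii) in $G_2$. The kept means lie in $[\theta_*-D/2,\theta_*]$, and the common simulated mean lies in $[\theta_*-3D/4,\theta_*+D/2]$. Hence $\nu\in\mathcal E_K$.

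Let $M$ be the number of simulated pulls. It is independent of the filler's run, so by Lemma \ref{lem:ucb} the filler costs at most $CKh/Q+(Q/h)\E M$. The best mean of $\nu$ is at least $\theta_*$, so the pulls that $\pi$ makes on kept arms cost at most $B$. Thus stage (iii) costs at most $B+CQKh$ on $G_2$.

On $G_3$ we can say more. The simulated arms have gap at least $(1-1/Q)\Delta$ in $\nu$, and their part of the regret of $\pi$ is not incurred by $\pi'$. Since $Q/h\le\Delta/Q$, stage (iii) costs at most
\begin{equation}\label{eq:save}
B-(1-2/Q)\Delta\,\E M+CKh/Q.
\end{equation}

\emph{Step 3: change of measure.} Continue to condition on an outcome in $G_3$, and fix a simulated arm $k$. Obtain $\nu'$ from $\nu$ by raising its mean to $\theta_*+(1+1/Q)\Delta$. All means of $\nu'$ are within $D/2$ of $\theta_*$, so $\nu'\in\mathcal E_K$. The shift $\delta$ is at most $2(1+1/Q)\Delta$. Put
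\[
n_*=\Big\lfloor\frac{(1-1/Q)^3}{(1+1/Q)^2}\cdot\frac{c_t}{\Delta}\Big\rfloor,\qquad\kappa=\frac{n_*\delta^2}{2}\le(1-1/Q)^2\ell.
\]
Let $A$ be the event that $\pi$ pulls arm $k$ at most $n_*$ times in $t$ periods. We have $n_*\le Ch^2/Q^3\le t/(Q+1)$. So on $A$, the regret in $\nu'$ is at least $(t-n_*)(1+1/Q)\Delta\ge\Delta t$. By \eqref{eq:hyp}, $\P_{\nu'}(A)\le e^{-\ell}$.

The event $A$ is determined by the first $n_*$ rewards of arm $k$, the rewards of the other arms, and the seed of $\pi$. Let $\Lambda$ be the likelihood ratio of these $n_*$ rewards under $\nu$ against $\nu'$. Then $\E_{\nu'}\Lambda^q=e^{q(q-1)\kappa}$. H\"older's inequality with $q=Q/(Q-1)$ gives
\[
\P_\nu(A)\le\P_{\nu'}(A)^{1/Q}\,e^{\kappa/(Q-1)}\le e^{-\ell/Q^2}\le e^{-\beta Q/2}.
\]
Hence arm $k$ has at least $(1-e^{-\beta Q/2})(n_*+1)\ge(1-C/Q)c_t/\Delta$ expected pulls in $\nu$.

There are at least $K-m$ simulated arms, so \eqref{eq:save} is at most $B-(K-m)c_t+CKh/Q$. Averaging over the first two stages, with $\P(G_2\setminus G_3)\le e^{3-Q/8}$ and $\P(G_3^c)\le C/Q$, completes the proof.
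\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Apply Proposition \ref{prop:reduce} with $T_0=T$, $H=1$, $\Delta=x/T$ and $Q=(C\vee Q_0)/\eps$. For a large enough constant in the theorem, the conditions on $h$ hold, $Q^3/h\le\Delta\le D/4$, and $L\le\lambda_Tx/Q$. Since $\lambda_Tx=2c_T\Delta$, condition \eqref{eq:hyp} holds at $t=T$. Now use $B^{\pi'}(T)\ge V_m(T)$ and maximize over $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
We have $F_2(T,\beta)=\max\{V_2(T),c_T\}$. The first part is Theorem \ref{thm:lower} at its largest admissible threshold, with $\eps$ arbitrary. The second part is Theorem \ref{thm:upper}. The finitely many small horizons are absorbed into $L$, because regret is bounded at each of them.
\end{proof}

\section{Proof of Theorem \ref{thm:free}}

Let $h=\sqrt{T/K}$. By assumption, $h$ exceeds a large absolute multiple of $1+D+1/D$. Fix $m<K$ and a $K$-armed policy $\pi$ with $B=B^\pi(T)$ close to $V_K(T)$. By Lemma \ref{lem:V}, we may assume $Kh/8\le B\le3Kh$.

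Let $Q$ be a large absolute constant, fixed in Step 1, and put $M=7Q^2$. For an instance in $\mathcal E_m$, let $\phi$ be the fraction of its arms with gap at most $M/h$. We construct two $m$-armed policies, neither of which knows $\phi$.

\emph{Step 1: a policy for small $\phi$.} Run Algorithm 1 on $m$ arms with $T_0=T$, $H=1$ and $\beta=1/32$. By Lemma \ref{lem:V}, we can choose base policies with $\rho_S(T)\le3\sqrt{|S|T}$. Since $\sqrt{T/m}\ge h$, Proposition \ref{prop:wrap}(c) gives $\E[|S|\mathbf 1_G]\le m(\phi+C/Q)$. By part (b) and Jensen's inequality, the regret $R_1$ of this policy satisfies
\[
\E R_1\le\Big(3(1+C/Q)\sqrt{\phi+C/Q}+\frac1{64}+\frac CQ\Big)\sqrt{mT}.
\]
Fix $Q$ so large that the coefficient is at most $4\sqrt\phi+1/16$ for all $\phi\in[0,1]$. Since $B\ge Kh/8$,
\begin{equation}\label{eq:R1}
\E R_1\le B+(4\sqrt\phi-1/16)Kh.
\end{equation}

\emph{Step 2: a policy for large $\phi$.} Put $\alpha=1-25/(hD)\in[1/2,1)$. Replace each observed reward $r$ by $\alpha r+\sqrt{1-\alpha^2}\,\zeta$, where $\zeta$ is a fresh standard normal variable. The arms now have laws $N(\alpha\theta_k,1)$.

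Draw $J_1,\dots,J_{K-m}$ independently and uniformly from $[m]$. Realize arm $m+i$ by pulling arm $J_i$ and subtracting $1/h$ from the transformed reward. Given the $J_i$, this is a $K$-armed Gaussian instance with gaps at most $D-24/h$. Run $\pi$ on it. If $R_2$ is the real regret and $n_{m+i}$ counts the pulls of arm $m+i$, then
\begin{equation}\label{eq:copies}
\alpha\,\E R_2+\frac1h\sum_i\E n_{m+i}\le B.
\end{equation}

Condition on all the $J_i$, and consider an $i$ with $\Delta_{J_i}\le M/h$. Raise the mean of arm $m+i$ to $\alpha\theta_*+24/h$. The new instance is in $\mathcal E_K$, and the shift is at most $(M+25)/h$. Let $n_*=\lfloor h^2/(4(M+25)^2)\rfloor\le T/2$.

In the new instance, the event $n_{m+i}\le n_*$ forces regret at least $12Kh$. By Markov's inequality, it has probability at most $1/4$. The event depends on the changed arm only through its first $n_*$ rewards, whose relative entropy is at most $1/8$. By Pinsker's inequality, its probability before the change is at most $1/2$. So the conditional mean of $n_{m+i}$ is at least $\kappa h^2$, where $\kappa=1/(8(M+25)^2)$.

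Each $i$ has $\Delta_{J_i}\le M/h$ with probability $\phi$. Also, \eqref{eq:copies} gives $\E R_2\le6Kh$, so $(1-\alpha)\E R_2\le150K/D$. Therefore
\begin{equation}\label{eq:R2}
\E R_2\le B-\kappa\phi(K-m)h+150K/D.
\end{equation}

\emph{Step 3: mixing.} Let $q=\kappa/256$. Use the first policy with probability $q(K-m)/K\le1/2$, and the second otherwise. By \eqref{eq:R1} and \eqref{eq:R2}, the expected regret is at most
\[
B+\frac{150K}{D}-(K-m)h\Big(\frac{\kappa\phi}{2}-4q\sqrt\phi+\frac q{16}\Big).
\]
For every $\phi$, the last factor is at least $q/16-8q^2/\kappa=q/32$. Letting $B\downarrow V_K(T)$ gives
\[
V_m(T)+(K-m)\,qh/32\le V_K(T)+150K/D.
\]
In the original units, this is the first part with $\beta_0=q/16$. For the second part, apply Theorem \ref{thm:upper} with $\eps/16$ in place of $\eps$. Then use $150K/D\le\eps\sqrt{KT}/16$ and $V_K(T)\ge\sqrt{KT}/8$. \qed

\section{Proof of Theorem \ref{thm:any}}

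\begin{lemma}\label{lem:restart}
Let $H\ge4$ be an integer. Suppose that for every large integer $T_0$, some policy $\pi[T_0]$ has worst-case expected regret at most $b\sqrt t$ for all $t\in[T_0,HT_0]$. Then some any-time policy $\pi$ has
\[
\limsup_{T\to\infty}B^\pi(T)/\sqrt T\le b(1+2/\ln H).
\]
If, in addition, $\ln\E e^{\lambda_tR(t)}\le L$ on all these windows and all instances, then $\pi$ is $\beta$-safe.
\end{lemma}

\begin{proof}
Draw $U$ uniformly from $[0,1]$ and put $s_j=\lceil H^{j_0+j+U}\rceil$, where $j_0$ is a large fixed integer. Then $s_j\le Hs_{j-1}$. Play arbitrarily up to period $s_0$, at a cost of at most $DH^{j_0+1}$. In the periods $(s_{j-1},s_j]$, run a fresh copy of $\pi[s_{j-1}]$.

Fix $T$ and condition on $U$. A copy that has started by period $T$ has made at most $t_j=s_j\wedge T$ pulls, and $t_j$ lies in its window. Its regret is at most the regret $R_j$ that it would have after $t_j$ pulls. Thus the expected total over all copies is at most $b\sqrt T+b\sum_{j:s_j<T}\sqrt{s_j}$. Averaging over $U$ gives
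\[
\E\sum_{j:s_j<T}\sqrt{s_j}\le\int_{-\infty}^{\log_HT}H^{v/2}\,dv+O(\ln T)=\frac{2\sqrt T}{\ln H}+O(\ln T).
\]
This proves the first claim.

Given $U$, the $R_j$ are independent. Since $\lambda_T/\lambda_{t_j}=\sqrt{t_j/T}\le1$, Jensen's inequality gives $\ln\E[e^{\lambda_TR_j}\mid U]\le L\sqrt{t_j/T}$. Summing the geometric series gives
\[
\ln\E e^{\lambda_TR(T)}\le4L+\beta DH^{j_0+1}.
\]
Markov's inequality proves the second claim.
\end{proof}

Lemmas \ref{lem:ucb} and \ref{lem:restart}, applied to $\UCB(\sqrt{T_0})$, show that each $u_m$ is finite. Let $f$ be the right side of the identity in Theorem \ref{thm:any}. Fix $\eta>0$, an integer $H\ge4$ and $Q\ge Q_0(\beta,H)$.

\emph{Upper bound.} Choose any-time base policies with $B^{\pi^m}(t)\le(u_m+\eta)\sqrt t$ for all large $t$. For all large $T_0$, Proposition \ref{prop:wrap} verifies both hypotheses of Lemma \ref{lem:restart}, with
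\[
b=(1+C/Q)(f+\eta)+C\sqrt K/Q,\qquad L=CQ^3.
\]
So some $\beta$-safe any-time policy has limiting constant at most $b(1+2/\ln H)$. Let $Q\to\infty$, then $H\to\infty$ and $\eta\to0$.

\emph{Lower bound.} Let $\pi$ be any-time and $\beta$-safe, with $b_\pi=\limsup_TB^\pi(T)/\sqrt T<\infty$. Fix $m\in[K]$ and take $\Delta=D/4$. For all large $T_0$, the assumptions of Proposition \ref{prop:reduce} hold. Condition \eqref{eq:hyp} also holds throughout the window, because $c_t\Delta\to\infty$. We obtain $m$-armed policies that satisfy the first hypothesis of Lemma \ref{lem:restart} with
\[
b=b_\pi+\eta-(K-m)\frac{\beta}{2\sqrt K}+\frac{C\sqrt K}{Q}.
\]
Hence $u_m\le b(1+2/\ln H)$. Taking the same limits gives $b_\pi\ge u_m+(K-m)\beta/(2\sqrt K)$. Maximizing over $m$ completes the proof. \qed

\end{document}
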